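\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ERM}{ERM}
\DeclareMathOperator{\Err}{Err}
\newcommand{\tgamma}{\widetilde\gamma}
\newcommand{\defn}[1]{\textbf{#1}}

\title{The Price of Proper Learning Is a Compactness Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

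\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the optimal error of realizable \emph{proper} learning for every nontrivial binary class $\CH$ on a countable domain. If $\CH$ has VC dimension $d$, the best error attainable from $n$ examples with confidence $1-\delta$ is
\[ \Theta\Big(\min\Big\{1,\ \gamma_\CH(n)+\frac{d+\log(1/\delta)}{n}\Big\}\Big). \]
The second summand is the optimal improper rate. The first, which we call the \emph{compactness gap}, makes no reference to learners: it measures how far the best error in $\CH$ on $n$ random examples can understate the best error in $\CH$ on their distribution. As one consequence, the proper error rate is determined up to constants by the projections of $\CH$ onto $O(n\log(2n/d))$ points. As another, classes of dual Helly number $k$ are properly learnable from $O((d\log k+\log(1/\delta))/\epsilon)$ examples. This bound is optimal, and it removes a factor of $k^2$ from that of Bousquet, Hanneke, Moran, and Zhivotovskiy. The main tool is a bound, proved by hypercontractivity, on the exponential moment of the common error of two empirical risk minimizers that share half of their data.
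\end{abstract}

\section{Introduction}

A compactness theorem says that when a system of constraints has no solution, some finite part of it already has none. Statistics calls for a quantitative version of this principle, since a learner sees only a random part of the system. If every candidate solution violates a noticeable fraction of the constraints, how many random constraints does it take before this becomes visible?

We show that the answer governs \emph{proper} learning, in which the learner must output a member of the hypothesis class $\CH\subseteq\{0,1\}^\CX$. Consider the following experiment.
\begin{itemize}
  \setlength\itemsep{0em}
  \item[1.] An adversary chooses any distribution $D$ over labeled examples, whether or not $\CH$ fits it.
  \item[2.] A sample $S$ of $n$ examples is drawn from $D$.
  \item[3.] The least error in $\CH$ on the sample, $\opt(S)$, is compared with the least error in $\CH$ on the distribution, $\opt(D)$.
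\end{itemize}
The \emph{compactness gap} $\gamma_\CH(n)$ is the supremum of $\opt(D)-2\,\E\opt(S)$ over the adversary's choices. It is large when $\CH$ fits some distribution poorly but appears to fit its random $n$-point projections well.

Our starting point is the work of \citet{compact}, who prove that the transductive sample complexity of a class equals that of its hardest finite projections for a wide family of losses. Their theorem concerns improper learners, which may answer each test point separately. They point out that it fails for proper learners in general, by the example of \citet{emx}. A proper learner has to commit to one hypothesis for all test points at once, and its optimal error has been poorly understood even for binary classes. For VC dimension $d$, improper learners attain the optimal rate $(d+\log(1/\delta))/n$ \citep{hanneke16}. Empirical risk minimization (ERM) is proper, but its guarantee has $d\log(n/d)$ in place of $d$ \citep{vc74,behw}. Some classes force this logarithm upon every proper learner, and others do not \citep{bhmz}. We determine where each class falls in this range.

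\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, states that the optimal error of proper learning is the optimal improper error plus the compactness gap, up to universal constants. It holds for every class on a countable domain with at least three members, every sample size, and every $\delta\le 1/100$. Corollary~\ref{cor:trans} gives the same characterization in the transductive model. Corollary~\ref{cor:compact} derives a compactness theorem for proper learning with an explicit bound on the witness: some projection of $\CH$ onto $O(n\log(2n/d))$ points is as hard to learn properly from $n$ examples as $\CH$ itself, up to a constant factor.

We then turn to the dual Helly number $k$, the least number such that each non-realizable sample has a non-realizable subsample of size at most $k$. Theorem~\ref{thm:helly} gives the proper sample complexity
\[ O\Big(\frac{d\log k+\log(1/\delta)}{\epsilon}\Big),\qquad\text{in place of}\qquad O\Big(k^2\cdot\frac{d\log k+\log(1/\delta)}{\epsilon}\Big) \]
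from \citet{bhmz}. The dependence on $k$ improves exponentially, and Proposition~\ref{prop:tight} shows that it cannot be improved further.

Both results rest on Theorem~\ref{thm:overlap}. Run ERM twice, on samples of size $2m$ that share $m$ examples and draw the others from a common pool. Each run may have error of order $d\log(m/d)/m$. We show that the probability $w$ of the region where \emph{both} runs err satisfies $\E\, e^{mw/200}\le 4e^{d/6}$. The logarithm of this moment is convex in the data distribution. This lets us use the second moment method and the minimax theorem to trade the ensemble of ERMs for a random member of $\CH$, at a cost equal to the compactness gap.

Our results are statistical, and we make no claim of computational efficiency. Learners may be randomized, and we have not optimized constants.

\subsection{Related Work}

The closest work is that of \citet{bhmz}. They introduce the idea of projecting a near-unanimous vote onto $\CH$, which we use in Theorem~\ref{thm:helly}. Their upper bound is stated for the projection number, which equals the dual Helly number for finite classes. Their lower bounds grow only logarithmically in $k$. The parameter $k$ also appears in \citet{klmy}, as the coVC dimension. To our knowledge, neither the optimal dependence on $k$ nor a characterization of the proper rate of each class was previously known. The error of the \emph{worst} consistent learner is a different question, studied by \citet{refined} through the star number. For general losses, \citet{unlabeled} show that knowing the marginal distribution makes proper learning possible, and that proper learnability is otherwise badly behaved; see also \citet{ds14}. Proper sample compression was recently studied by \citet{chernikov}, but general compression bounds carry the logarithm that is at issue here.

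The common errors of several ERMs are at the heart of optimal improper learning \citep{simon,hanneke16,larsen,maj3}. Theorem~\ref{thm:overlap} belongs to this line of work, and the bound \eqref{eq:level} on level sets is a form of its conditional ERM argument. The array of paired examples is the classical device of symmetrization, in the form used by \citet{cmi}. Our passage from small overlaps to realizability resembles the second moment proof of the spread lemma by \citet{mnsz}, and our coupling is in the style of \citet{marton}. Finally, \citet{ggr} observed that proper learning implies property testing. Our lower bound is in that spirit, and our upper bound is a converse for the test that reads off the least training error.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. The letters $c,C$ denote positive universal constants that may change from line to line, and $O(\cdot)$ and $\Theta(\cdot)$ hide only such constants. Relative entropy $\KL$ is measured in nats.

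\subsection{Proper Learning}

Throughout, $\CX$ is a finite or countable \defn{domain}, and $\CH\subseteq\{0,1\}^\CX$ is a \defn{hypothesis class} with $|\CH|\ge3$ and finite VC dimension $d\ge1$. A \defn{projection} of $\CH$ is its restriction $\CH|_X$ to a finite set $X\subseteq\CX$. An \defn{example} is an element of $\CZ=\CX\times\{0,1\}$. The \defn{error set} of $h$ is $\Err(h)=\{(x,y):h(x)\ne y\}$. For a distribution $D$ on $\CZ$, let
\[ L_D(h)=D(\Err(h)),\qquad \opt(D)=\inf_{h\in\CH}L_D(h). \]
We use the same notation for a finite sample $S$, identified with its empirical distribution. A distribution or sample is \defn{realizable} if some $h\in\CH$ has error zero on it. A \defn{proper learner} is a possibly randomized map from finite samples to $\CH$.

\begin{definition}
The \defn{proper error rate} $\epsilon_\CH(n,\delta)$ is the infimum of those $\epsilon$ for which some proper learner $A$ satisfies $\PP_{S\sim D^n}\big(L_D(A(S))>\epsilon\big)\le\delta$ for every realizable $D$.
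\end{definition}

\begin{definition}\label{def:gap}
The \defn{compactness gap} of $\CH$ is
\[ \gamma_\CH(n)=\sup_D\Big(\opt(D)-2\,\E_{S\sim D^n}\opt(S)\Big), \]
where $D$ ranges over all distributions on $\CZ$. We write $\tgamma_\CH(n)$ for the same quantity with $8$ in place of $2$, and omit the subscript when the class is clear.
\end{definition}

Taking $D$ to be realizable shows that $0\le\tgamma\le\gamma\le1$. Lemma~\ref{lem:regular} will show that the choice between $\gamma$ and $\tgamma$ is immaterial.

We use three classical facts. First, by the Sauer--Shelah lemma \citep{sauer,shelah}, the number of error patterns of $\CH$ on any $r$ examples is at most
\begin{equation}\label{eq:sauer}
\pi(r):=\sum_{j\le d}\binom rj\le a^{-d}(1+a)^r\le a^{-d}e^{ar}\qquad\text{for every } a\in(0,1].
\end{equation}
Second, the lower bounds of \citet{behw} and \citet{ehkv}, which hold even for improper learners, give
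\begin{equation}\label{eq:classical}
\epsilon_\CH(n,\delta)\ge c\cdot\min\Big\{1,\frac{d+\ln(1/\delta)}{n}\Big\}\qquad\text{for }\delta\le1/100.
\end{equation}
Third, let $\xi$ be uniform on $\{0,1\}^n$. Form $\xi'$ by keeping each coordinate independently with probability $1/2$ and resampling it otherwise. Hypercontractivity \citep{bonami} gives the small-set expansion inequality \citep[Chapter~9]{odonnell}
\begin{equation}\label{eq:hyper}
\PP(\xi\in A,\ \xi'\in A)\le\PP(\xi\in A)^{4/3}\qquad\text{for every }A\subseteq\{0,1\}^n.
\end{equation}

Our upper bounds reduce to finite domains through the following lemma, proved in Appendix~\ref{app:finite}.

\begin{lemma}\label{lem:finite}
Let $D$ be realizable. From $m$ examples, a learner can choose a finite set $X\subseteq\CX$ and a rule converting further examples from $D$ into examples from a realizable distribution $D_0$ on $X\times\{0,1\}$, such that $L_D(h)\le L_{D_0}(h)+\tau$ for all $h\in\CH$. Here $\tau$ depends on the $m$ examples and satisfies $\PP(\tau>u)\le e^{-um}$ for all $u\ge0$.
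\end{lemma}

\section{The Price of Properness}

This section proves the following characterization.

\begin{theorem}\label{thm:main}
For every $n\ge1$ and $\delta\in(0,1/100]$,
\[ \epsilon_\CH(n,\delta)=\Theta\Big(\min\Big\{1,\ \gamma_\CH(n)+\frac{d+\ln(1/\delta)}{n}\Big\}\Big). \]
\end{theorem}

Section~\ref{sec:overlap} builds an ensemble of hypotheses whose errors barely overlap, and Section~\ref{sec:upper} turns it into a proper learner. Section~\ref{sec:lower} shows that no proper learner can beat the compactness gap. Section~\ref{sec:char} combines the two bounds and deduces compactness. Sections~\ref{sec:helly} and~\ref{sec:trans} treat the dual Helly number and the transductive model.

\subsection{The Overlap of Empirical Risk Minimizers}\label{sec:overlap}

In this subsection $\CX$ is finite, and we use only that $\CH$ is nonempty with VC dimension at most $d$. Fix an ordering of $\CH$, and let $\ERM(S)$ be the first hypothesis consistent with a realizable sample $S$.

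\begin{definition}
Divide a realizable sample of size $3m$ into a \defn{core} of $m$ examples and $m$ further \defn{pairs}. Its \defn{ensemble} $Q$ is the distribution of $\ERM(T)$, where $T$ consists of the core and one example from each pair, chosen uniformly and independently.
\end{definition}

For a distribution $Q$ on $\CH$, a distribution $D$ on $\CZ$, and $s\ge0$, let
\[ M_Q(D,s)=\E_{h,h'\sim Q}\exp\Big(s\cdot D\big(\Err(h)\cap\Err(h')\big)\Big), \]
where $h$ and $h'$ are independent. The following is our central technical result.

\begin{theorem}\label{thm:overlap}
Let $D$ be realizable, and let $Q$ be the ensemble of a sample drawn from $D^{3m}$. Then
\[ \E\, M_Q(D,m/200)\le 4e^{d/6}. \]
\end{theorem}

We first move the problem to the Boolean cube. Let $\Omega=[2m]\times\{0,1\}$ be a set of \emph{positions}, and draw an array $Z=(z_\omega)_{\omega\in\Omega}$ of independent examples from $D$. A vector $\xi\in\{0,1\}^{2m}$ \emph{selects} the positions $(i,\xi_i)$. Let $h_\xi$ be the output of $\ERM$ on the selected examples, and let
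\[ E_\xi=\{\omega\in\Omega: z_\omega\in\Err(h_\xi)\}. \]
By consistency, $E_\xi$ contains no selected position.

Independently of $Z$, let $J$ be a uniformly random $m$-element subset of $[2m]$. Let $\xi$ and $\xi'$ be uniform vectors that agree on $J$ and are independent outside $J$. Given $J$ and $\xi_J$, the array splits into three independent parts:
\begin{itemize}
  \setlength\itemsep{0em}
  \item the core $(z_{i,\xi_i})_{i\in J}$,
  \item the pairs $(z_{i,0},z_{i,1})_{i\notin J}$, and
  \item the $m$ \emph{ghost} examples $(z_{i,1-\xi_i})_{i\in J}$.
\end{itemize}
Given $(Z,J,\xi_J)$, the hypotheses $h_\xi$ and $h_{\xi'}$ are independent draws from the ensemble of this core and these pairs. Neither depends on the ghost examples.

\begin{lemma}\label{lem:hyper}
For every $A\subseteq\{0,1\}^{2m}$, we have $\PP(\xi\in A,\ \xi'\in A)\le2\,\PP(\xi\in A)^{4/3}$.
\end{lemma}
\begin{proof}
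Let $\sigma(j)$ be the average of $\E\big[\PP(\xi\in A\mid\xi_I)^2\big]$ over all $I\subseteq[2m]$ of size $j$. The probability in question is $\sigma(m)$, and $\sigma$ is nondecreasing by Jensen's inequality. The left side of \eqref{eq:hyper} equals $\E\,\sigma(B)$ for $B\sim\mathrm{Bin}(2m,1/2)$. This is at least $\sigma(m)/2$, since $\PP(B\ge m)\ge1/2$.
\end{proof}

In the next two lemmas the array $Z$ is fixed and realizable, and probabilities are over $\xi$.

\begin{lemma}\label{lem:one}
Let $A\subseteq\{0,1\}^{2m}$ have probability $e^{-\ell}>0$, and let $q(\omega)=\PP(\omega\in E_\xi\mid\xi\in A)$. Then
\[ \sum_{\omega\in\Omega}q(\omega)^{7/6}\le16(d+\ell). \]
\end{lemma}
\begin{proof}
Fix $R\subseteq\Omega$. The set $E_\xi\cap R$ takes at most $\pi(|R|)$ values. It equals a given set $F$ only if no position in $F$ is selected, which has probability at most $2^{-|F|}$. Hence
\begin{equation}\label{eq:occam}
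\E\,2^{|E_\xi\cap R|}\le\pi(|R|).
\end{equation}
Conditioning on $A$ multiplies this expectation by at most $e^\ell$. By Jensen's inequality and \eqref{eq:sauer},
\[ \ln 2\cdot\sum_{\omega\in R}q(\omega)\le d\ln(1/a)+a|R|+\ell. \]
For $\theta\in(0,1]$, take $R=\{\omega:q(\omega)\ge\theta\}$ and $a=\theta/6$, and write $g(\theta)=\sum_{\omega\in R}q(\omega)$. Then $a|R|\le g(\theta)/6$. As $\ln2-1/6\ge1/2$, we obtain
\begin{equation}\label{eq:level}
g(\theta)\le2\big(d\ln(6/\theta)+\ell\big).
\end{equation}
Therefore
\[ \sum_\omega q(\omega)^{7/6}=\int_0^1\tfrac16\,\theta^{-5/6}g(\theta)\,\mathrm d\theta\le2\big((6+\ln6)\,d+\ell\big)\le16(d+\ell).\qedhere \]
\end{proof}

Because Lemma~\ref{lem:one} tolerates conditioning, it extends from single positions to sets. For $Y\subseteq\Omega$, let $p(Y)=\PP(Y\subseteq E_\xi)$.

\begin{lemma}\label{lem:many}
For every $r\ge0$, we have $\sum_{|Y|=r}p(Y)^{4/3}\le96^r e^{d/6}$.
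\end{lemma}
\begin{proof}
Consider a sequence $\omega_1,\ldots,\omega_r$ of distinct positions. Let $Y_j=\{\omega_1,\ldots,\omega_j\}$, and suppose $p(Y_r)>0$. Put $\ell_j=\ln(1/p(Y_j))$ and $q_j=p(Y_j)/p(Y_{j-1})$, and give the sequence the weight
\[ W(\omega_1,\ldots,\omega_r)=\prod_{j=1}^r\frac{q_j^{7/6}}{16(d+\ell_{j-1})}. \]
Apply Lemma~\ref{lem:one} to the event $Y_{j-1}\subseteq E_\xi$. It shows that, once $\omega_1,\ldots,\omega_{j-1}$ are fixed, the $j$th factor sums to at most $1$ over $\omega_j$. So the weights of all sequences sum to at most $1$.

Now $\ell_{j-1}\le\ell_r$ for each $j$, and $x^r\le r!\,e^x$ for $x=(d+\ell_r)/6$. Thus
\[ p(Y_r)^{4/3}=e^{-\ell_r/6}\prod_{j=1}^r q_j^{7/6}\le 16^r(d+\ell_r)^r e^{-\ell_r/6}\,W\le 96^r\,r!\,e^{d/6}\,W. \]
Sum over all sequences, and note that each set $Y$ with $p(Y)>0$ arises $r!$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
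Let $\beta=1/192$. For each realizable array $Z$, Lemmas~\ref{lem:hyper} and~\ref{lem:many} give
\[ \E\,(1+\beta)^{|E_\xi\cap E_{\xi'}|}=\sum_{Y\subseteq\Omega}\beta^{|Y|}\,\PP(Y\subseteq E_\xi\cap E_{\xi'})\le2\sum_{r\ge0}(96\beta)^r e^{d/6}=4e^{d/6}. \]
Now average over $Z$, and count only the ghost positions in $E_\xi\cap E_{\xi'}$. Let $w=D(\Err(h_\xi)\cap\Err(h_{\xi'}))$. Given everything except the ghost examples, this count has distribution $\mathrm{Bin}(m,w)$. Hence $\E\,(1+\beta w)^m\le4e^{d/6}$. Finally, $1+\beta w\ge(1+\beta)^w\ge e^{w/200}$ for $w\in[0,1]$.
\end{proof}

\subsection{An Optimal Proper Learner}\label{sec:upper}

Suppose the error sets of an ensemble barely overlap under a distribution $D$. Then a sample from $D$ has a fair chance of missing one of them entirely, so $\CH$ appears to fit $D$. By the definition of the compactness gap, some hypothesis nearly does fit $D$. This reasoning applies to non-realizable distributions too, so the minimax theorem makes the choice of hypothesis independent of $D$.

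\begin{lemma}\label{lem:round}
Let $\CX$ be finite, let $Q$ be any distribution on $\CH$, and let $t\ge1$ be an integer. There is a distribution $Q'$ on $\CH$ such that, for every distribution $D$ on $\CZ$,
\[ \E_{h\sim Q'}L_D(h)\le\tgamma(t)+\frac{16}{t}\ln M_Q(D,8t). \]
\end{lemma}
\begin{proof}
Fix $D$ and write $M=M_Q(D,8t)$. Adjoin to $\CZ$ a blank example $\bot$ on which no hypothesis errs, and set
\[ \nu=\tfrac12D+\tfrac12\delta_\bot,\qquad\nu'=\tfrac14D+\tfrac34\delta_\bot. \]

\emph{Step 1: a sample $T\sim\nu^{4t}$ is realizable with probability at least $1/M$.} Let
\[ \Lambda(T)=\E_{h\sim Q}\frac{\mathbf 1[h\text{ is consistent with }T]}{(1-\nu(\Err(h)))^{4t}}, \]
so that $\E\Lambda=1$. For hypotheses $h,h'$, let $a$ and $b$ be the $\nu$-measures of their error sets, and let $o$ be that of the intersection. Since $a,b\le1/2$,
\[ \frac{1-a-b+o}{(1-a)(1-b)}=1+\frac{o-ab}{(1-a)(1-b)}\le1+4o\le\exp\big(2D(\Err(h)\cap\Err(h'))\big). \]
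Raising to the power $4t$ and averaging over $h,h'\sim Q$ gives $\E\Lambda^2\le M$. By Cauchy--Schwarz, $\PP(\Lambda>0)\ge1/M$. Whenever $\Lambda(T)>0$, the sample $T$ is realizable.

\emph{Step 2: on a sample $T'\sim(\nu')^{4t}$, the best hypothesis makes at most $\ln M$ mistakes in expectation.} Let $P$ be $\nu^{4t}$ conditioned on realizability, and let $T\sim P$. Let $P_i$ be the conditional law of $T_i$ given $T_1,\ldots,T_{i-1}$. By the chain rule and Step~1,
\[ \sum_i\E\,\KL(P_i\,\|\,\nu)=\KL(P\,\|\,\nu^{4t})\le\ln M. \]
Generate $(T_i,T'_i)$ for $i=1,2,\ldots$ in turn, from a maximal coupling of $P_i$ and $\nu'$. Then $T\sim P$ and $T'\sim(\nu')^{4t}$. Given the past, the probability that $T'_i$ is neither $\bot$ nor $T_i$ equals $\sum_{z\in\CZ}\big(\nu(z)/2-P_i(z)\big)_+$.

The function $\phi(u,v)=u\ln(u/v)-u+v$ is nonnegative. For $0\le u\le v$ with $v>0$, it satisfies $\phi(u,v)\ge(v-u)^2/(2v)\ge v/2-u$. So the last sum is at most
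\[ \sum_{z\in\CZ\cup\{\bot\}}\phi(P_i(z),\nu(z))=\KL(P_i\,\|\,\nu). \]
A hypothesis consistent with $T$ can err on $T'_i$ only when $T'_i$ is neither $\bot$ nor $T_i$. This proves the claim.

\emph{Step 3: minimax.} The number of non-blank examples in $T'$ is $\mathrm{Bin}(4t,1/4)$. A binomial variable with integer mean has that mean as a median, so this number is at least $t$ with probability at least $1/2$. Given this event, the first $t$ non-blank examples are distributed as $D^t$. Step~2 thus gives $t\cdot\E_{S\sim D^t}\opt(S)\le2\ln M$. By Definition~\ref{def:gap},
\[ \opt(D)\le\tgamma(t)+\frac{16}t\ln M_Q(D,8t)\qquad\text{for every }D. \]
Consider $f(Q',D)=\E_{h\sim Q'}L_D(h)-\frac{16}t\ln M_Q(D,8t)$, a continuous function on a product of two simplices. It is linear in $Q'$. It is concave in $D$, because $\ln M_Q(D,8t)$ is the logarithm of an average of exponentials of linear functions of $D$. We have shown that $\max_D\min_{Q'}f\le\tgamma(t)$. The minimax theorem \citep{sion} gives $\min_{Q'}\max_Df\le\tgamma(t)$.
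\end{proof}

\begin{proposition}\label{prop:upper}
Let $t\ge1$ be an integer and $\delta\in(0,1/2]$. There are proper learners $A_1$ and $A_2$, each using $8000t$ examples, such that for every realizable $D$:
\begin{itemize}
  \setlength\itemsep{0em}
  \item[1.] $A_1$ has expected error at most $\tgamma(t)+Cd/t$.
  \item[2.] $A_2$ has error at most $C\big(\tgamma(t)+(d+\ln(1/\delta))/t\big)$ with probability at least $1-\delta$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $m=1600t$, so that there are $5m$ examples. Use the first $m$ to obtain $X$, $D_0$ and $\tau$ from Lemma~\ref{lem:finite}. From now on we work with $D_0$ and $\CH|_X$, and extend the output to a member of $\CH$ at the end. Note that $\tgamma_{\CH|_X}\le\tgamma_\CH$. Let $Q$ be the ensemble of the next $3m$ examples, and let $Q'$ be given by Lemma~\ref{lem:round}. The distribution $Q'$ is a function of the data alone. Write $M=M_Q(D_0,8t)$. Since $8t=m/200$, Theorem~\ref{thm:overlap} gives $\E M\le4e^{d/6}$.

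The learner $A_1$ outputs one draw from $Q'$. Its guarantee follows from $\E\ln M\le\ln4+d/6$ and $\E\tau\le1/m$.

The learner $A_2$ draws $K=\lceil\log_2(4/\delta)\rceil$ hypotheses from $Q'$, and outputs one with the fewest mistakes on the last $m$ examples. Each of the following events fails with probability at most $\delta/4$.
\begin{itemize}
  \setlength\itemsep{0em}
  \item $\tau\le\ln(4/\delta)/m$, by Lemma~\ref{lem:finite}.
  \item $\ln M\le d/6+\ln(16/\delta)$, by Markov's inequality.
  \item Some draw has error at most $2\,\E_{h\sim Q'}L_{D_0}(h)$, by Markov's inequality and independence.
  \item The output has error at most $C(\epsilon^*+\ln(K/\delta)/m)$, where $\epsilon^*$ is the least error among the draws. This follows from the multiplicative Chernoff bounds and a union bound over the draws.
\end{itemize}
Together with Lemma~\ref{lem:round}, these events imply the stated bound.
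\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

Take a distribution that $\CH$ fits poorly but appears to fit well. Draw a sample from it, and delete the examples on which the best hypothesis errs. What remains is realizable. A learner that sees a small part of it can hardly tell that anything was deleted, so it errs on the unseen part about as often as on the original distribution.

\begin{proposition}\label{prop:lower}
Let $t\le n$, and suppose $t\gamma(t)\ge1000$. For every proper learner $A$ there is a realizable distribution $\mu$ such that
\[ \PP_{T\sim\mu^n}\Big(L_\mu(A(T))\ge\frac{t\gamma(t)}{2\cdot10^4\,n}\Big)>\frac1{12}. \]
\end{proposition}
\begin{proof}
Choose $D$ attaining at least half of the supremum that defines $\gamma(t)$. Draw $S=(z_1,\ldots,z_t)\sim D^t$. Let $h_S\in\CH$ minimize the error on $S$, and let $Y\subseteq[t]$ index its mistakes. Put $\alpha=\opt(D)$ and $K=t\alpha$. By the choice of $D$,
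\[ K\ge t\gamma(t)/2\ge500,\qquad\E|Y|\le K/2. \]
Fix $x_0\in\CX$ and $s=10^{-3}$. Let $\mu_S$ assign mass $s/n$ to $z_i$ for each $i\notin Y$, and all remaining mass to $(x_0,h_S(x_0))$. This distribution is realized by $h_S$.

We compare two laws for a tuple $(S,y,I_1,\ldots,I_n)$, where $y\in\{0,1\}$ and $I_j\in[t]\cup\{\bot\}$. In both laws $S\sim D^t$, and the $I_j$ are independent given $S$.
\begin{itemize}
  \setlength\itemsep{0em}
  \item Under $P$, we have $y=h_S(x_0)$. Each $I_j$ takes each value in $[t]\setminus Y$ with probability $s/n$, and equals $\bot$ otherwise.
  \item Under $P_0$, the bit $y$ is uniform and independent of everything else. Each $I_j$ takes each value in $[t]$ with probability $s/n$, and equals $\bot$ otherwise.
\end{itemize}
In either case, run $A$ on the sample whose $j$th entry is $z_{I_j}$, with $z_\bot=(x_0,y)$. Let $h\in\CH$ be its output, and let $W$ be the number of $i\in[t]$ with $z_i\in\Err(h)$. Under $P$, given $S$, the input to $A$ is distributed as $\mu_S^n$.

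The two laws are close. With $a=st/n\le s$ and $b=s|Y|/n\le a$,
\[ \KL(P\,\|\,P_0)=\ln2+n\,\E\Big[(1-a+b)\ln\frac{1-a+b}{1-a}\Big]\le\ln2+\frac{s\,\E|Y|}{1-s}\le\ln2+\frac K{1998}. \]
Including the learner's internal randomness in both laws does not change this divergence.

Under $P_0$, the count $W$ is very likely to be large. Let $B\sim\mathrm{Bin}(n,st/n)$ count the indices $j$ with $I_j\ne\bot$. At least $t-B$ of the $z_i$ are never drawn. Given the $I_j$, these are independent of $h$ and of one another. Since $h\in\CH$, each lies in $\Err(h)$ with probability at least $\alpha$. With $v=1-e^{-1/4}>0.221$, and using $e^x-1\le2x$ on $[0,1]$,
\[ \E_{P_0}e^{-W/4}\le\E\, e^{-v\alpha(t-B)}\le\exp\big(-v\alpha t+2st\,v\alpha\big)\le e^{-0.22K}. \]
By Markov's inequality, $P_0(W\le0.7K)\le e^{-K/25}$.

For any event $G$, data processing gives $P(G)\ln(1/P_0(G))\le\KL(P\,\|\,P_0)+\ln2$. As $K\ge500$,
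\[ P(W\le0.7K)\le\frac{50\ln2}{K}+\frac{25}{1998}<\frac1{12}. \]
Also $P(|Y|\le0.6K)\ge1/6$ by Markov's inequality. So with probability greater than $1/12$ under $P$,
\[ L_{\mu_S}(h)\ge\frac sn\,(W-|Y|)\ge\frac{K}{10^4\,n}. \]
The same then holds conditionally on some value of $S$, and we take $\mu=\mu_S$ for that value.
\end{proof}

\subsection{Characterization and Compactness}\label{sec:char}

The two bounds involve the gap at different sample sizes and with different constants. Comparing them with each other shows that neither difference matters.

\begin{lemma}\label{lem:regular}
For all $t\le n$, we have $t\gamma(t)\le C\big(n\tgamma(n)+d\big)$.
\end{lemma}
\begin{proof}
We may assume $t\gamma(t)\ge1000$. By Proposition~\ref{prop:upper}, some proper learner using $8000n$ examples has error at most $C(\tgamma(n)+d/n)$ with probability at least $11/12$, for every realizable distribution. By Proposition~\ref{prop:lower}, for some realizable distribution it has error at least $c\,t\gamma(t)/n$ with probability greater than $1/12$. These two events intersect.
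\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is trivial for $n<8000$. Otherwise, apply Proposition~\ref{prop:upper} with $t=\lfloor n/8000\rfloor\ge n/16000$. By Lemma~\ref{lem:regular},
\begin{equation}\label{eq:rescale}
\tgamma(t)\le\gamma(t)\le C\big(\gamma(n)+d/n\big),
\end{equation}
and the upper bound follows.

For the lower bound, if $n\gamma(n)<1000$ then \eqref{eq:classical} suffices. Otherwise Proposition~\ref{prop:lower} with $t=n$ gives $\epsilon_\CH(n,\delta)\ge c\gamma(n)$, and we combine this with \eqref{eq:classical}.
\end{proof}

A proper learner does not know where it will be tested, so one might expect its hard instances to need arbitrarily large domains. In fact, nearly linear size is enough.

\begin{corollary}\label{cor:compact}
For every $n\ge d$ there is a set $X\subseteq\CX$ with $|X|=O(n\log(2n/d))$ such that
\[ c\cdot\epsilon_\CH(n,\delta)\le\epsilon_{\CH|_X}(n,\delta)\le\epsilon_\CH(n,\delta)\qquad\text{for all }\delta\in(0,1/100]. \]
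\end{corollary}

The proof is in Appendix~\ref{app:compact}. By Theorem~\ref{thm:main}, hardness is witnessed by a single distribution, and that distribution can be sparsified by sampling.

\subsection{Classes With Finite Dual Helly Number}\label{sec:helly}

We now bound the compactness gap in terms of a combinatorial form of compactness.

\begin{definition}
The \defn{dual Helly number} of $\CH$ is the least $k\ge2$ such that every finite non-realizable sample has a non-realizable subsample of size at most $k$.
\end{definition}

\begin{theorem}\label{thm:helly}
Let $\CH$ have dual Helly number at most $k$. Then:
\begin{itemize}
  \setlength\itemsep{0em}
  \item[1.] A deterministic proper learner using $4m$ examples has expected error at most $(14\log_2k+57)\,d/m$ for every realizable distribution.
  \item[2.] $\gamma_\CH(n)=O(d\log k/n)$.
  \item[3.] $\CH$ is properly learnable to error $\epsilon$ with confidence $1-\delta$ from $O\big((d\log k+\log(1/\delta))/\epsilon\big)$ examples.
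\end{itemize}
\end{theorem}
\begin{proof}
Use $m$ examples to pass to a finite domain by Lemma~\ref{lem:finite}. This adds at most $1/m$ to the expected error and does not increase the dual Helly number. Let $Q$ be the ensemble of the other $3m$ examples. Call $z\in\CZ$ \emph{heavy} if $\PP_{h\sim Q}(z\in\Err(h))\ge1/k$. By the union bound, any $k$ examples that are not heavy are consistent with some hypothesis in the support of $Q$. So the set of all such examples is realizable. The learner outputs the first $\hat h\in\CH$ consistent with this set. Then $\hat h$ errs only on heavy examples. In particular, it is consistent with the core.

We use the array of Section~\ref{sec:overlap}. The expected error of $\hat h$ is $1/m$ times its expected number of mistakes on the ghost examples. Fix $Z$, and set
\[ q(\omega)=\PP(\omega\in E_\xi),\qquad R=\{\omega\in\Omega:q(\omega)\ge k^{-12}\}. \]
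By Lemma~\ref{lem:one} with $\ell=0$, we have $\sum_\omega q(\omega)^{7/6}\le16d$, and hence $|R|\le16dk^{14}$.

First consider a position $\omega\notin R$. The example $z_\omega$ is heavy exactly when $\PP(\omega\in E_\xi\mid J,\xi_J)\ge1/k$. By Markov's inequality and Lemma~\ref{lem:hyper}, this has probability at most
\[ k^2\,\PP(\omega\in E_\xi\cap E_{\xi'})\le2k^2q(\omega)^{4/3}\le2q(\omega)^{7/6}. \]
So $\hat h$ makes at most $32d$ mistakes outside $R$ in expectation.

Next fix $J$ as well. On $R\cap(J\times\{0,1\})$, the hypothesis $\hat h$ errs only at unselected positions. Let $N$ be the number of these mistakes. The argument for \eqref{eq:occam} gives $\E\,2^N\le\pi(|R|)$. By Jensen's inequality and \eqref{eq:sauer} with $a=k^{-14}$,
\[ \E N\le14d\log_2k+\frac{16d}{\ln2}\le14d\log_2k+24d. \]
Adding the three contributions proves (1).

For (2), apply Proposition~\ref{prop:lower} to this learner, with $t=m$ and sample size $4m$. Either $m\gamma(m)<1000$, or the learner has expected error at least $c\gamma(m)$ on some realizable distribution. In both cases $\gamma(m)=O(d\log k/m)$. Part (3) follows from (2) and Theorem~\ref{thm:main}.
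\end{proof}

The logarithm is needed for all $d$ and $k$. This follows from a product of coupon collector instances, a standard construction \citep[cf.][]{bhmz}. We verify it in Appendix~\ref{app:tight} by estimating the gap directly.

\begin{proposition}\label{prop:tight}
For all $d\ge1$ and $k\ge4$, there is a finite class of VC dimension $d$ and dual Helly number $k$ with $\gamma(n)\ge d\ln k/(8n)$ for every $n\ge dk\ln k$.
\end{proposition}

\subsection{Transductive Learning}\label{sec:trans}

We close by returning to the leave-one-out model of \citet{hlw}, in which \citet{compact} work. For properness to be meaningful there, the learner must choose its hypothesis before it is shown the test point.

\begin{definition}
The \defn{proper transductive error rate} of $\CH$ is
\[ \epsilon^{\mathrm{Trans}}_\CH(n)=\inf_A\ \sup_S\ \frac1n\sum_{i\in[n]}\PP\big(z_i\in\Err(A(S_{-i}))\big). \]
Here $A$ ranges over proper learners, $S=(z_1,\ldots,z_n)$ ranges over realizable samples, and $S_{-i}$ omits the $i$th example.
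\end{definition}

\begin{corollary}\label{cor:trans}
For $n\ge d$, we have $\epsilon^{\mathrm{Trans}}_\CH(n+1)=\Theta(\gamma_\CH(n)+d/n)$.
\end{corollary}
\begin{proof}
Let $\eta(n)$ be the optimal worst-case expected error of a proper learner on $n$ independent examples from a realizable distribution. Part (1) of Proposition~\ref{prop:upper} and \eqref{eq:rescale} give $\eta(n)=O(\gamma(n)+d/n)$. Markov's inequality gives $\eta(n)\ge\epsilon_\CH(n,1/100)/100$, so Theorem~\ref{thm:main} supplies the matching lower bound.

It remains to recall the standard comparison of the two models \citep{hlw,reg}, which preserves properness. Averaging over $S\sim D^{n+1}$ gives $\eta(n)\le\epsilon^{\mathrm{Trans}}_\CH(n+1)$. Conversely, given a learner $A$, let $A'(S_{-i})$ run $A$ on $n$ uniform draws from $S_{-i}$. This is the law of $n$ uniform draws from $S$ conditioned on missing index $i$, an event of probability $(1-\frac1{n+1})^n\ge1/e$. So the transductive error of $A'$ on $S$ is at most $e$ times the expected error of $A$ under the uniform distribution on $S$. Hence $\epsilon^{\mathrm{Trans}}_\CH(n+1)\le e\,\eta(n)$.
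\end{proof}

\section{Conclusion}

We have shown that, in realizable binary classification, properness costs the compactness gap and nothing more, up to constants. This determines the proper error rate of each class, localizes it to projections of nearly linear size, and gives the optimal dependence on the dual Helly number. Unlike the compactness theorem of \citet{compact}, our results are not exact, and they do not address the conjecture posed there on agnostic learning with metric losses. They also assume a countable domain, and we do not know how far set-theoretic obstructions like that of \citet{emx} can affect the proper rate of a VC class without this assumption. It would be interesting to find analogues of Theorem~\ref{thm:main} for agnostic learning at small noise levels and for multiclass classes of infinite graph dimension, and to identify classes for which the rounding in Lemma~\ref{lem:round} can be done efficiently.

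\begin{thebibliography}{99}
\small

\bibitem[Aden-Ali et~al.(2024)]{maj3}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.

\bibitem[Asilis et~al.(2024a)]{compact}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng. Transductive learning is compact. In \emph{NeurIPS}, 2024.

\bibitem[Asilis et~al.(2024b)]{reg}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng. Regularization and optimal multiclass learning. In \emph{COLT}, 2024.

\bibitem[Asilis et~al.(2025)]{unlabeled}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng. Proper learnability and the role of unlabeled data. In \emph{ALT}, 2025.

\bibitem[Blumer et~al.(1989)]{behw}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.

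\bibitem[Bonami(1970)]{bonami}
A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20(2), 1970.

\bibitem[Bousquet et~al.(2020)]{bhmz}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Chernikov(2026)]{chernikov}
A.~Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.

\bibitem[Ben-David et~al.(2019)]{emx}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 1, 2019.

\bibitem[Daniely and Shalev-Shwartz(2014)]{ds14}
A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.

\bibitem[Ehrenfeucht et~al.(1989)]{ehkv}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3), 1989.

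\bibitem[Goldreich et~al.(1998)]{ggr}
O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem[Hanneke(2016a)]{hanneke16}
S.~Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17, 2016.

\bibitem[Hanneke(2016b)]{refined}
S.~Hanneke. Refined error bounds for several learning algorithms. \emph{JMLR}, 17, 2016.

\bibitem[Haussler et~al.(1994)]{hlw}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2), 1994.

\bibitem[Joag-Dev and Proschan(1983)]{na}
K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11(1), 1983.

\bibitem[Kane et~al.(2019)]{klmy}
D.~Kane, R.~Livni, S.~Moran, and A.~Yehudayoff. On communication complexity of classification problems. In \emph{COLT}, 2019.

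\bibitem[Larsen(2023)]{larsen}
K.~G. Larsen. Bagging is an optimal PAC learner. In \emph{COLT}, 2023.

\bibitem[Marton(1986)]{marton}
K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32(3), 1986.

\bibitem[Mossel et~al.(2022)]{mnsz}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Sauer(1972)]{sauer}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1), 1972.

\bibitem[Shelah(1972)]{shelah}
S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific Journal of Mathematics}, 41(1), 1972.

\bibitem[Simon(2015)]{simon}
H.~U. Simon. An almost optimal PAC algorithm. In \emph{COLT}, 2015.

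\bibitem[Sion(1958)]{sion}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1), 1958.

\bibitem[Steinke and Zakynthinou(2020)]{cmi}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.

\bibitem[Vapnik and Chervonenkis(1974)]{vc74}
V.~Vapnik and A.~Chervonenkis. \emph{Theory of Pattern Recognition}. Nauka, 1974.

\end{thebibliography}

\appendix

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:finite}}\label{app:finite}

\begin{proof}
Identify $\CX$ with a subset of $\N$. Let $z_1,\ldots,z_m$ be the examples, and let $X$ consist of all points of $\CX$ up to the largest one observed. The rule replaces any later example whose point lies outside $X$ by $z_1$. The resulting distribution $D_0$ is realized by any hypothesis that realizes $D$. Let $\tau$ be the $D$-probability of the points outside $X$. Then $L_D(h)\le L_{D_0}(h)+\tau$ for every $h$.

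Let $u>0$. If $\tau>u$, then all $m$ examples lie at or below the largest $x$ for which the points above $x$ have probability more than $u$. This happens with probability at most $(1-u)^m\le e^{-um}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:compact}}\label{app:compact}

\begin{proof}
The second inequality holds for every $X$, since a proper learner for $\CH$ restricts to one for $\CH|_X$. For the first, place in $X$ a shattered set of size $d$, together with at most two points on which $\CH$ has three or more behaviors. Then Theorem~\ref{thm:main} applies to $\CH|_X$ with the same $d$. By Lemma~\ref{lem:regular}, $\gamma_\CH(n)\le C(\tgamma_\CH(n)+d/n)$. So we are done if $\tgamma_\CH(n)\le d/n$. Otherwise it suffices to enlarge $X$ so that $\gamma_{\CH|_X}(n)\ge\tgamma_\CH(n)/4$.

Choose $D$ with
\[ \opt(D)-8r\ge\tgamma_\CH(n)/2,\qquad\text{where }r=\E_{S\sim D^n}\opt(S). \]
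Then $\opt(D)\ge\alpha:=d/(2n)$. Let $D'$ be the empirical distribution of $N$ independent draws from $D$. We use the relative deviation bound of \citet{vc74}; see also \citet{behw}. It states that for some $N=O((d/\alpha)\log(1/\alpha))$, with probability at least $3/4$, every $h\in\CH$ with $L_D(h)\ge\alpha$ has $L_{D'}(h)\ge L_D(h)/2$. In that event $\opt(D')\ge\opt(D)/2$. Note that $N=O(n\log(2n/d))$.

Let $S'\sim(D')^n$. We claim that $\E\opt(S')\le r$, where the expectation is also over $D'$. Condition on how many times each of the $N$ draws is used in $S'$. At most $n$ draws are used, so after padding with zeros these multiplicities form a vector $w$ of length $n$ with sum $n$. Then $S'$ is distributed as a sample $S\sim D^n$ weighted by a uniformly random permutation of $w$. The least error in $\CH$ is a concave function of the weights, and the permuted weights average to $(1,\ldots,1)$. The claim follows from Jensen's inequality.

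By Markov's inequality, $\E[\opt(S')\mid D']\le2r$ with probability at least $1/2$. Hence some $D'$ satisfies
\[ \opt(D')-2\,\E[\opt(S')\mid D']\ge\opt(D)/2-4r\ge\tgamma_\CH(n)/4. \]
Add to $X$ the at most $N$ points in the support of this $D'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
Let $\CX=([d]\times[k])\cup\{x_0\}$. Let $\CH$ consist of the functions that vanish at $x_0$ and equal $1$ at exactly one point of each row $\{i\}\times[k]$. A set is shattered exactly when it omits $x_0$ and meets each row at most once, so the VC dimension is $d$. The minimal non-realizable samples are the single example $(x_0,1)$, the two labels of one point in a row, two positive examples in one row, and an entire row labeled $0$. So the dual Helly number is $k$.

Let $p=\ln k/(4n)\le1/(4dk)$. Let $D$ label every point $0$, with mass $p$ on each point of $[d]\times[k]$ and the remaining mass on $x_0$. Then $\opt(D)=dp$.

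For $S\sim D^n$, the quantity $n\opt(S)$ is the sum over rows of the least number of times a point of that row is drawn. In a given row, this least number is at most the count of the first point, and it is zero unless the other $k-1$ points are all drawn. Its expectation is therefore at most $np$ times the probability that $n-1$ draws cover $k-1$ given points. Multinomial counts are negatively associated \citep{na}, and $(1-p)^{n-1}\ge e^{-2pn}=k^{-1/2}$. So this probability is at most
\[ \big(1-(1-p)^{n-1}\big)^{k-1}\le\exp\big(-(k-1)/\sqrt k\big)\le1/4. \]
Thus $\E\opt(S)\le dp/4$, and $\gamma(n)\ge dp/2=d\ln k/(8n)$.
\end{proof}

\end{document}
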